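# A Nearly Linear Worst-Case Ratio between the Cut-Set Bound and the Capacity of the $m$-User Gaussian Half-Duplex MAC with Generalized Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the cut-set bound can lie above the capacity of the $m$-user Gaussian half-duplex multiple access channel with generalized feedback (MAC-GF). The users speak one at a time while all other nodes listen, and they transmit together in a last slot. The schedule is fixed in advance and the noises are independent. We analyze two coding schemes, derive a new outer bound for a single pass through the slots, and construct two families of channels. For all gains and powers, multi-hop decode-forward with a suitable slot order achieves the cut-set region divided by $m$. On a layered channel at low power, the cut-set bound on one user's rate exceeds its capacity by a factor of at least $(4e^{-2}-o(1))\,m/\ln^2m$. A damped amplify-forward scheme shows that this order is the worst possible for the rate of a single user whose cut-set bound is at most $1/\ln m$ nats. If each user is heard by at most $d$ nodes and the destination hears at most $d$ users, the worst-case ratio over all $m$ is exactly $d$. The converses rest on a dimension-free contraction inequality obtained from reverse hypercontractivity.

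## I. Introduction

Cooperation lets a user with a poor link to the destination borrow the links and energy of other users. With half-duplex radios, the simplest way to organize it is to let the users speak in turn. Each transmission may then be overheard by many users, most of them faintly. The cut-set bound treats these faint observations as if they could be pooled, whereas decode-forward (DF) uses only what each listener can decode alone. This paper asks how much of the pooling gain can be guaranteed.

Willems et al. [1] give a block Markov scheme for the full-duplex MAC-GF, and Sendonaris et al. [2] apply it to cellular systems. Abu Al Haija and Vu [3] introduce the slotted half-duplex model studied here. Their two-user Gaussian bounds approach each other as the inter-user links improve. For $m$ users, they observe that the bounds drift apart, because their scheme is limited by the weakest listener while their outer bound combines all listeners. They leave the best scheme and the best outer bound open. Tuninetti [4] finds the two-user Gaussian capacity region to within a constant gap.

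For general Gaussian relay networks, Avestimehr et al. [5] and Lim et al. [6] achieve the cut-set bound up to an additive gap that depends only on the network size. Such a guarantee is empty at low rates. For that regime, [5] gives the multiplicative gap $2d(d+1)$, where $d$ is the maximum degree. Niesen and Diggavi [7] use bursty amplify-forward (AF) to approximate the capacity of the $N$-relay diamond network within a factor of $14$ in the symmetric case and $O(\log^4N)$ in general.

In the converse direction, Wu and Özgür [8] prove that the cut-set bound is not tight for a Gaussian relay channel. With the argument of Courtade and Özgür [9], this gives an additive gap linear in the number of nodes. That gap comes from parallel copies of a small network, so the ratio stays bounded. Further improvements are known for the relay channel [10], [11], the two-relay diamond [12], [13], and the MAC-GF [14]. We are not aware of an earlier unbounded ratio between the full cut-set bound and capacity for a Gaussian network with independent noises and one destination.

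In this paper, we show that in the slotted model this ratio can be almost as large as the number of users. The ratio is never more than $m$ when the slots may be reordered, and on a layered channel at low power it is of order $m/\ln^2m$ under every fixed schedule. For the rate of one user with cut-set bound at most $1/\ln m$, we give a scheme that matches this order for all gains. For channels in which each user is heard by at most $d$ nodes and the destination hears at most $d$ users, the worst-case ratio is exactly $d$. Hence no coding scheme can come within a factor $m^{1-\delta}$ of the outer bound of [3] on all channels, for any fixed $\delta>0$ and large $m$. This remains true if that bound is strengthened with all cuts.

The reason is that a faint listener cannot separate the signal from its own noise and must pay to forward both. We quantify this with an auxiliary receiver that hears each speaker better than one listener, but much worse than all listeners together. Auxiliary receivers are developed by Gohari and Nair [15]. The use of reverse hypercontractivity in converses is due to Liu et al. [16], and Liu and Özgür [10] apply it to relaying. Our main inequality is also related to the Fisher information bound of Barnes and Özgür [17].

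Section II fixes the model. Sections III and IV present the two coding schemes, and Section V the outer bound. Section VI constructs the worst-case channels, and Section VII concludes. The longer proofs are in the appendices.

## II. Channel Model

The users are $1,\dots,m$ and the destination is node $0$. The power gain from user $k$ to node $j$ is $s_{kj}\ge0$, and $(k,j)$ is called a *link* if $s_{kj}>0$. Following [3, Sec. VI], the channel has $m+1$ states:

$$
\begin{aligned}
Y_{kj}&=\sqrt{s_{kj}}\,X_k+Z_{kj},\quad j\in\{0,\dots,m\}\setminus\{k\}, &&\text{in state } k\le m,\\
Y_{m+1}&=\sum_k\sqrt{s_{k0}}\,X'_k+Z_{m+1}, &&\text{in state } m+1.
\end{aligned}\tag{1}
$$

Node $j$ observes $Y_{kj}$, and only the destination observes $Y_{m+1}$. All noises are independent $N(0,1)$ variables.

A code of length $n$ assigns a state to each channel use in advance. The messages are independent and uniform, and user $k$ has expected total energy at most $nP_k$. Its inputs may depend on its message, on private randomness, and on everything it has received. We write $M_k$ for its message together with its private randomness. Outputs with zero gain are pure noise, so a user's outputs of this kind are counted in $M_k$.

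Rates are in nats, and $R_T=\sum_{k\in T}R_k$. The capacity region $\mathcal C$ is the closure of the rates achievable with vanishing average error probability. The region $\mathcal C_1\subseteq\mathcal C$ is defined in the same way for the *single pass* of [3], in which the states occupy consecutive slots in the order $1,\dots,m+1$.

A channel is *feed-forward* if $s_{kj}=0$ whenever $1\le j<k$. For such a channel $\mathcal C=\mathcal C_1$. Indeed, user $k$ hears only states $i<k$, so after the channel uses are sorted by state, each encoder still has every observation it needs.

Define
$$\Phi(\alpha,x)=\frac\alpha2\ln\Big(1+\frac x\alpha\Big),\qquad \Phi(0,x)=0 .$$
This function is continuous and homogeneous of degree one. It is nondecreasing, concave and subadditive in $x$, and $\Phi(\alpha,x)\le x/2$.

An *allocation* consists of durations $\alpha_1,\dots,\alpha_{m+1}\ge0$ summing to one, energies $E_k\ge0$, and a positive semidefinite matrix $Q$ with $E_k+Q_{kk}\le P_k$. For $\xi\sim N(0,Q)$ and a set of users $T$, let

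$$
v_Q(T)=\min_{c}\ \mathbb E\Big(\sum_{k}\sqrt{s_{k0}}\,\xi_k-\sum_{k\notin T}c_k\xi_k\Big)^2\le\Big(\sum_{k\in T}\sqrt{s_{k0}Q_{kk}}\Big)^2. \tag{2}
$$

The cut-set region $\mathcal O\supseteq\mathcal C$ [18] consists of the nonnegative rate tuples for which some allocation satisfies

$$
R_T\le\sum_{k\in T}\Phi\Big(\alpha_k,\;E_k\sum_{j\in\{0,\dots,m\}\setminus T}s_{kj}\Big)+\Phi\big(\alpha_{m+1},v_Q(T)\big)\quad\text{for all }T. \tag{3}
$$

The allocations form a compact set. Also, $v_Q(T)$ is upper semicontinuous in $Q$, being an infimum of linear functions. Hence $\mathcal O$ is closed. We denote by $R^{\rm cut}$ and $R^{\rm cap}$ the largest $R$ such that $(R,0,\dots,0)$ lies in $\mathcal O$ and in $\mathcal C$, respectively.

## III. Multi-Hop Decode-Forward Scheme

The first scheme serves one link at a time. It adapts the time-division argument of [5] to the slotted model.

**Theorem 1.** *Suppose that at most $d$ links leave each user and at most $d$ links enter the destination. Then $\mathcal O\subseteq d\,\mathcal C$. In particular, $\mathcal O\subseteq m\,\mathcal C$ for all gains and powers.*

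*Proof.* Take a rate tuple and an allocation satisfying (3). Give each link $(k,j)$ the duration $\alpha_k/d$ and the energy $E_k/d$. It then supports the rate $\Phi(\alpha_k,s_{kj}E_k)/d$.

Give each link $(k,0)$ also its own part of the last slot, with duration $\alpha_{m+1}/d$ and energy $Q_{kk}$. This adds the rate $\Phi(\alpha_{m+1},d\,s_{k0}Q_{kk})/d$.

By (2) and the Cauchy–Schwarz inequality, $d\sum_{k\in T}s_{k0}Q_{kk}\ge v_Q(T)$. Subadditivity and (3) then show that the links leaving any set $T$ support a total rate of at least $R_T/d$.

By the max-flow min-cut theorem, there is an acyclic flow that carries $R_k/d$ from each user $k$ to the destination. The users speak in a topological order of this flow and forward the bits they have decoded. ∎

## IV. Damped Amplify-Forward Scheme

For one active user at low rate, the factor $m$ can be reduced.

**Theorem 2.** *Let $m\ge8$ and $R=\min\{R^{\rm cut},1/\ln m\}$. For all gains and powers,*

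$$
R^{\rm cap}\ \ge\ \frac{R\ln m}{96\,m}\,\ln\Big(1+\frac{8m^{1/12}}{\ln m}\Big)=(1-o(1))\,\frac{\ln^2m}{1152\,m}\,R, \tag{4}
$$

*where the $o(1)$ term depends only on $m$.*

We describe the scheme here and analyze it in Appendix A. Assume $R>0$.

### A. A Flow Obtained from the Cut-Set Bound

Take an allocation for which $(R,0,\dots,0)$ satisfies (3). Put $a_k=\sqrt{s_{k0}P_k}$ and $a(T)=\sum_{k\in T}a_k$, and define

$$
c_{kj}=\Phi(\alpha_k,s_{kj}E_k)\quad(j\ge1),\qquad c_{k0}=a_k\sqrt{R/2}.
$$

Expanding the square in (2) gives $\sum_{k\in T}s_{k0}E_k+v_Q(T)\le a(T)^2$. So for every $T\ni1$, (3) implies

$$
R\le\sum_{k\in T}\ \sum_{j\notin T,\,j\ge1}c_{kj}+\tfrac12a(T)^2 .
$$

Since $\sum_{k\in T}c_{k0}=\sqrt{R\,a(T)^2/2}\ge\min\{R,a(T)^2/2\}$, every cut between nodes $1$ and $0$ has $c$-capacity at least $R$. Hence there is an acyclic unit flow $f$ from $1$ to $0$ with

$$
Rf_{kj}\le c_{kj}. \tag{5}
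$$

Discard the users and links that carry no flow. Let $\varphi_k\in(0,1]$ be the flow out of user $k$. An inter-user link is called *heavy* if $f_{kj}>m^{-1/3}$ and *light* otherwise. Set

$$
\gamma=\frac{24m}{\ln m},\qquad w=\frac R{2\gamma},\qquad \mu_1=1,\qquad \mu_j=\frac{\sum_kf_{kj}\mu_k}{\varphi_j+1/\gamma}\quad(j\ge2). \tag{6}
$$

By induction along the flow, $0<\mu_j\le1$.

### B. Coding Scheme

*1) Codebook generation.* Generate codewords of length $\lfloor wn\rfloor$ with independent $N(0,1)$ entries. For each heavy link and each coordinate, generate an independent uniform dither. The operations below are applied coordinatewise, and $S$ denotes one coordinate of the transmitted codeword.

*2) Encoding.* The users speak in a topological order of the flow. Each user $k$ holds a statistic $D_k$, starting from $D_1=S$. In its slot, it does two things.

- It broadcasts $\sqrt{P_k/(4w\mu_k)}\,D_k$. This serves all its light links.
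- For each heavy link $(k,j)$, it quantizes $D_k/\sqrt{\mu_k}$ with step $1/m$ and subtractive dither [19]. It sends the indices with a source and channel code of duration $f_{kj}\alpha_k/4$ and energy $f_{kj}E_k/4$, both normalized by $n$.

In either case, user $j$ obtains $D_k+N_{kj}$ after rescaling, where $N_{kj}$ is channel or quantization noise. It forms the damped average

$$
D_j=\frac{\sum_kf_{kj}(D_k+N_{kj})}{\varphi_j+1/\gamma}. \tag{7}
$$

In the last slot, each user with $f_{k0}>0$ transmits $\sqrt{\gamma/s_{k0}}\,f_{k0}D_k$.

*3) Decoding.* After rescaling, the destination has

$$
D_0=\sum_kf_{k0}D_k+Z_{m+1}/\sqrt\gamma . \tag{8}
$$

It decodes by joint typicality for the channel from $S$ to $D_0$.

*Remark 1.* Amplifying over a small fraction $w$ of the time is the bursty AF idea used in [7]. The flow weights and the damping extend it to arbitrary gains. Quantization on the heavy links prevents noise from accumulating along long, narrow parts of the network.

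## V. Outer Bound

### A. A Contraction Inequality

Suppose that an auxiliary receiver hears a signal with $1/\eta$ times the gain of a given listener. The next lemma says that at most a fraction $\eta$ of the information forwarded by the listener is new information about the signal. No assumption is made on the dimension or the distribution of the signal.

**Lemma 1.** *Let $A$ be a random vector, $B$ a random variable, and $0<\eta<1$. Let $Z,\tilde Z$ be independent standard Gaussian vectors, independent of $(A,B)$, and put*
$$Y=A+Z,\qquad G=A/\sqrt\eta+\tilde Z .$$
*Suppose that, given $(A,B,Z,\tilde Z)$, the vector $U$ has a positive density that depends only on $(Y,B)$, and that $I(Y;U|B)<\infty$. Then*

$$
I(A;U|G,B)\le\frac{\eta}{1-\eta}\,I(Y;U|A,B), \tag{9}
$$

$$
I(A;U|G,B)\le\eta\, I(Y;U|B). \tag{10}
$$

*Proof.* See Appendix B. ∎

### B. Outer Bound Formula

Choose a set of users $T$, a set $\mathcal V$ of inter-user links whose outputs are revealed to the destination, and auxiliary gains $t_1,\dots,t_m\ge0$. Inter-user links outside $\mathcal V$ are called *hidden*. Define

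$$
\sigma_k=t_k+s_{k0}+\sum_{j:(k,j)\in\mathcal V}s_{kj},\qquad
\eta_k=\begin{cases}1,&k\in T,\\[2pt] \min\Big\{1,\ \max\limits_{i<k:\ (i,k)\text{ hidden}}\dfrac{s_{ik}}{t_i}\Big\},&k\notin T.\end{cases}
$$

Here an empty maximum is $0$ and $s_{ik}/0=\infty$. Let $T'$ consist of $T$ and all users entered by a hidden link.

**Theorem 3.** *For every rate tuple in $\mathcal C_1$, there is an allocation such that, for all $T$, $\mathcal V$ and $t$,*

$$
R_T\le\sum_{k=1}^m\eta_k\,\Phi(\alpha_k,\sigma_kE_k)+\Phi\big(\alpha_{m+1},v_Q(T')\big). \tag{11}
$$

*For feed-forward channels, the same holds for every rate tuple in $\mathcal C$.*

*Proof.* See Appendix B. ∎

*Remark 2.* Take $t=0$ and reveal exactly the links that enter users outside $T$. Then $\eta_k$ is the indicator of $T$, we have $T'=T$, and (11) becomes (3). Thus Theorem 3 is never weaker than the cut-set bound. The improvement comes from weights strictly between $0$ and $1$.

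## VI. Worst-Case Channels

Both families below are feed-forward, and all users have the same power $P$. Only the last user, called the *hub*, is heard by the destination. In both, the gains $s_{kj}$ themselves form a flow of some value $F$ from user $1$ to the destination. With $\varepsilon=P\sum_{k,j}s_{kj}$, this gives

$$
\frac{\ln(1+\varepsilon)}{\varepsilon}\cdot\frac{FP}2\ \le\ R^{\rm cut}\ \le\ \frac{FP}2 . \tag{12}
$$

The upper bound is the cut $T=\{1\}$. For the lower bound, take $\alpha_{m+1}=0$, $Q=0$, $E_k=P$ and $\alpha_k=P\sum_js_{kj}/\varepsilon$. Each term $\Phi(\alpha_k,x)$ in (3) then has $x\le\varepsilon\alpha_k$, so by concavity it is at least $x\ln(1+\varepsilon)/(2\varepsilon)$. Every cut between nodes $1$ and $0$ has total gain at least $F$, which proves (12).

*Remark 3.* The rate point that gives the lower bound in (12) also lies in the outer bound of [3, Theorem 5]. With $\alpha_{m+1}=0$ and Gaussian inputs, each constraint of that bound is implied by a constraint in (3).

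### A. Layered Channel

The users are, in order, user $1$, then $L\ge1$ layers of $N\ge2$ users each, and then the hub. The nonzero gains are as follows.

| From | To | Gain |
|---|---|---|
| user $1$ | each user of layer $1$ | $1$ |
| each user of layer $\ell<L$ | each user of layer $\ell+1$ | $1/N$ |
| each user of layer $L$ | hub | $1$ |
| hub | destination | $N$ |

**Theorem 4.** *For the layered channel, $R^{\rm cut}/P\to N/2$ as $P\to0$, while for every $P$,*

$$
R^{\rm cap}\le\frac P2\,(L+1)\,N^{1/(L+1)} . \tag{13}
$$

*Proof.* The first claim is (12) with $F=N$.

For the second, put $\theta=N^{1/(L+1)}$ and apply Theorem 3 with $T=\{1\}$. Reveal the links into the hub. Take $t_1=\theta$, take $t_k=\theta^{\ell+1}/N$ in each layer $\ell<L$, and take $t_k=0$ otherwise.

Every user in layer $\ell\in\{1,\dots,L\}$ then has $\sigma_k=\theta^{\ell+1}/N$ and $\eta_k=\theta^{-\ell}$. Hence user $1$ and each of the $L$ layers contribute at most $\theta P/2$ to (11). The hub has weight $0$ and lies outside $T'$, so the remaining terms vanish. ∎

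For example, the limiting ratio is at least $5$ for $(L,N)=(1,100)$, and more than $33$ for $(L,N)=(2,1000)$.

**Corollary 1.** *Let $\Gamma(m)$ be the supremum of $R^{\rm cut}/R^{\rm cap}$ over all $m$-user channels with $0<R^{\rm cut}\le1/\ln m$. As $m\to\infty$,*

$$
\big(4e^{-2}-o(1)\big)\frac m{\ln^2m}\ \le\ \Gamma(m)\ \le\ \big(1152+o(1)\big)\frac m{\ln^2m}.
$$

*The least factor $\lambda$ such that $\mathcal O\subseteq\lambda\,\mathcal C$ for all $m$-user channels satisfies $\Gamma(m)\le\lambda\le m$.*

*Proof.* The upper bounds are Theorems 2 and 1. For the lower bound, take $L+1=\lceil\frac12\ln m\rceil$ and $N=\lfloor(m-2)/L\rfloor$, and leave any remaining users isolated. Then $N^{1/(L+1)}\le e^2$ and $N/(L+1)\sim4m/\ln^2m$. Let $P\to0$ in Theorem 4. ∎

*Remark 4.* For the single pass of [3], the bound (13) remains valid when arbitrary backward links are added. This is because $\eta_k$ involves only earlier users and the hub is last. In particular, the inter-user gains may be made reciprocal.

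*Remark 5.* The gap persists when all $m=LN+2$ users send at a common rate.

Regard user $1$, the layers and the hub as $L+2$ levels. The part of the flow downstream of a level carries at least one unit from each user of that level. Averaging these $L+2$ flows shows that $\mathcal O$ contains the common rate $(1-O(\varepsilon))P/(2L+4)$.

Now apply Theorem 3 with $T$ equal to layer $1$, the same revealed links, and $t_k=N^{\ell/L-1}$ in each layer $\ell<L$, with $t_k=0$ elsewhere. Each layer contributes at most $N^{1/L}P/2$, so the common rate is at most $LN^{1/L-1}P/2$. For $L=\lceil\ln N\rceil$ and $P\to0$, the ratio is $\Omega(m/\ln^3m)$.

### B. Tree Channel

Fix $d\ge2$ and $L\ge1$. The users other than the hub form a complete $d$-ary tree with levels $0,\dots,L$. They are numbered level by level, with user $1$ at the root. A user at level $\ell<L$ has gain $d^{-\ell}$ to each child. Each leaf has gain $d^{1-L}$ to the hub, and the hub has gain $d$ to the destination. All other gains are zero.

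**Theorem 5.** *For the tree channel, $R^{\rm cut}/P\to d/2$ as $P\to0$, while for every $P$,*

$$
R^{\rm cap}\le\frac P2\Big(1+2\sqrt{d/L}\Big). \tag{14}
$$

*Proof.* The first claim is (12) with $F=d$. The second is proved in Appendix C. ∎

**Corollary 2.** *Fix $d\ge2$. Consider all channels, with any number of users, in which at most $d$ links leave each user and at most $d$ links enter the destination. The least $\lambda$ such that $\mathcal O\subseteq\lambda\,\mathcal C$ throughout this class is $\lambda=d$.*

*Proof.* Theorem 1 gives $\lambda\le d$. For the reverse inequality, let $P\to0$ and then $L\to\infty$ in Theorem 5. ∎

*Remark 6.* In this limit, the DF scheme of Theorem 1 is optimal on the tree. The $d$ independent observations of each transmission are then worth no more than one.

## VII. Conclusion

We have compared the cut-set bound with the capacity of the $m$-user Gaussian half-duplex MAC-GF under fixed schedules. The worst-case ratio is $m^{1-o(1)}$. It is $\Theta(m/\ln^2m)$ for a single user's rate when the cut-set bound is at most $1/\ln m$, and it is exactly $d$ under the degree constraint of Corollary 2. The gap left open in [3] therefore cannot be closed by better codes alone.

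For whole rate regions at arbitrary powers, a factor of order $\ln^2m$ remains between our bounds. The constants in Corollary 1 are not optimized. We also do not know whether Theorem 3 extends to repeated passes on channels with cycles.

## Appendix A: Analysis of the Damped Amplify-Forward Scheme

First consider the ideal system, in which all quantizer indices arrive correctly. Over the random codebook and dithers, its coordinates are independent and identically distributed.

The error of a subtractively dithered quantizer is uniform and independent of everything generated before it [19]. Hence the noises $N_{kj}$ have mean zero and are independent of each other and of $S$. Those entering user $j$ are also independent of the statistics of all earlier users.

### A. Second Moments

On an inter-user link, (5) gives $s_{kj}P_k\ge2c_{kj}\ge2Rf_{kj}$. Therefore

$$
\operatorname{Var}N_{kj}=\frac{4w\mu_k}{s_{kj}P_k}\le\frac{\mu_k}{\gamma f_{kj}}\quad\text{(light)},\qquad
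\operatorname{Var}N_{kj}=\frac{\mu_k}{12m^2}\le\frac{\mu_k}{\gamma f_{kj}}\quad\text{(heavy)}. \tag{15}
$$

We claim that $\mathbb ED_j^2\le\mu_j$ for every user. This holds for $j=1$. If it holds for the users before $j$, then (7), (15) and the Cauchy–Schwarz inequality give

$$
\mathbb ED_j^2\le\frac{\varphi_j\sum_kf_{kj}\mu_k+\gamma^{-1}\sum_kf_{kj}\mu_k}{(\varphi_j+1/\gamma)^2}=\mu_j .
$$

### B. Time and Energy

Since $R\le1/\ln m$, the analog transmissions occupy a fraction at most $(m+1)w\le(m+1)/(48m)$ of the time. The digital ones occupy at most $\sum_k\varphi_k\alpha_k/4\le1/4$. So the schedule fits.

The broadcast of user $k$ uses expected energy at most $nP_k/4$, and so do its digital transmissions. By (5), $f_{k0}^2\le s_{k0}P_k/(2R)$. Its last-slot energy is therefore at most $nw\gamma P_k/(2R)=nP_k/4$.

A heavy link supports $f_{kj}c_{kj}/4\ge f_{kj}^2R/4$ nats per channel use of the whole block. Per coordinate, this is at least
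$$f_{kj}^2\gamma/2>12m^{1/3}/\ln m .$$
The quantizer index is an integer with second moment at most $(m+1)^2$. Its entropy is thus at most
$$\tfrac12\ln\!\big(2\pi e((m+1)^2+\tfrac1{12})\big)\le\ln m+2 .$$
This is less than $12m^{1/3}/\ln m$, because $12e^{x/3}>x^2+2x$ for all $x\ge0$. Hence the indices can be delivered with vanishing error probability.

Let a user fall silent if its energy would exceed $nP_k$. By the law of large numbers, this event has vanishing probability. The actual system therefore meets the energy constraints and agrees with the ideal one with probability tending to one.

### C. Signal at the Destination

By (6)–(8), $D_0=\mu_0S+N_0$, where $\mu_0=\sum_kf_{k0}\mu_k$ and $N_0$ is independent of $S$.

Consider the random path from $1$ to $0$ that moves from $k$ to $j$ with probability $f_{kj}/\varphi_k$. It visits user $j$ with probability $\varphi_j$ and uses link $(k,j)$ with probability $f_{kj}$. Unrolling (6) and applying Jensen's inequality, we get

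$$
\mu_0=\mathbb E\prod_{\substack{j\text{ on the path}\\ j\ne0,1}}\frac{\varphi_j}{\varphi_j+1/\gamma}
\ \ge\ \exp\Big(-\sum_{j\ge2}\varphi_j\ln\Big(1+\frac1{\gamma\varphi_j}\Big)\Big)\ \ge\ e^{-m/\gamma}=m^{-1/24}. \tag{16}
$$

### D. Noise at the Destination

The coefficient of $N_{kj}$ in $D_0$ is $f_{kj}\beta_j$, where
$$\beta_0=1,\qquad \beta_j=\frac{\sum_if_{ji}\beta_i}{\varphi_j+1/\gamma}.$$
Backward induction gives $0\le\beta_j\le1$. By (15),

$$
\operatorname{Var}N_0\le\frac1\gamma+\frac1\gamma\sum_{\rm light}f_{kj}+\frac1{12m^2}\sum_{\rm heavy}f_{kj}.
$$

Define the span of a link as the difference between the positions of its ends in the topological order. The spans along any path sum to at most $m$, so
$$\sum_{k,j} f_{kj}\operatorname{span}(k,j)\le m .$$
In particular, the sum over heavy links is at most $m$.

Links of span greater than $m^{1/6}$ carry total flow at most $m^{5/6}$. There are at most $m^{7/6}$ other links, and the light ones among them carry at most $m^{7/6}m^{-1/3}=m^{5/6}$. For $m\ge8$, it follows that

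$$
\operatorname{Var}N_0\le\frac{1+2m^{5/6}}\gamma+\frac1{12m}\le\frac{3m^{5/6}}\gamma . \tag{17}
$$

By (16) and (17), $\mu_0^2/\operatorname{Var}N_0\ge8m^{1/12}/\ln m$. For a Gaussian input, independent noise of a given variance is worst when it is Gaussian [18]. Thus
$$I(S;D_0)\ge\tfrac12\ln\big(1+8m^{1/12}/\ln m\big).$$
Every rate below $wI(S;D_0)$ is achievable, and $w=R\ln m/(48m)$. This proves (4). ∎

## Appendix B: Proof of the Outer Bound

### A. Proof of Lemma 1

We use the following case of Borell's reverse hypercontractive inequality [20]; see also [21]. Let $Z,\tilde Z,Z'$ be independent standard Gaussian vectors of any dimension. For $f\ge0$, put
$$\mathsf Tf(z)=\mathbb Ef(\sqrt\eta\,z+\sqrt{1-\eta}\,Z').$$
Then $\|\mathsf Tf\|_0\ge\|f\|_{1-\eta}$, that is,

$$
\mathbb E\ln\mathsf Tf(\tilde Z)\ge\frac1{1-\eta}\ln\mathbb E\big[f(Z)^{1-\eta}\big].
$$

Suppose that $f>0$ and $\mathbb Ef(Z)=1$. Jensen's inequality under the density $f$ gives $\ln\mathbb E[f\cdot f^{-\eta}]\ge-\eta\,\mathbb E[f\ln f]$. Therefore

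$$
-\mathbb E\ln\mathsf Tf(\tilde Z)\le\frac\eta{1-\eta}\,\mathbb E\big[f(Z)\ln f(Z)\big]. \tag{18}
$$

Condition on a value of $B$ and omit it from the notation. Let $\kappa(u|y)$ be the density of $U$ given $Y=y$. Define

$$
p(u|a)=\mathbb E\,\kappa(u|a+Z),\qquad q(u|g)=\mathbb E\,\kappa\big(u\,\big|\,\sqrt\eta\,g+\sqrt{1-\eta}\,Z'\big),\qquad f_{a,u}(z)=\frac{\kappa(u|a+z)}{p(u|a)}.
$$

Both $p(\cdot|a)$ and $q(\cdot|g)$ are probability densities. The function $f_{a,u}$ is the density of $Z$ given $(A,U)=(a,u)$ with respect to the standard Gaussian law. For $g=a/\sqrt\eta+\tilde z$, we have $q(u|g)/p(u|a)=\mathsf Tf_{a,u}(\tilde z)$.

The density of $U$ given $(A,G)$ is $p(\cdot|A)$. Replacing the density of $U$ given $G$ by $q(\cdot|G)$ can only increase the average divergence, so

$$
I(A;U|G)\le\mathbb E\ln\frac{p(U|A)}{q(U|G)}=-\mathbb E\ln\mathsf Tf_{A,U}(\tilde Z).
$$

Since $\tilde Z$ is independent of $(A,U)$, we may apply (18) for each $(a,u)$. The average of $\mathbb E[f_{a,u}\ln f_{a,u}]$ over $(A,U)$ is $I(Z;U|A)=I(Y;U|A)$. Averaging over $B$ proves (9).

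The Markov relations give $I(A;U|G,B)\le I(A;U|B)$ and
$$I(Y;U|A,B)=I(Y;U|B)-I(A;U|B).$$
Hence $I(Y;U|A,B)\le I(Y;U|B)-I(A;U|G,B)$. Substituting this in (9) and rearranging gives (10). ∎

### B. Proof of Theorem 3

Take a single-pass code of length $n$, and let the symbols in (1) now denote whole slots. Its allocation is given by the normalized slot lengths and
$$E_k=\mathbb E\|X_k\|^2/n,\qquad Q_{kj}=\mathbb E\langle X_k',X_j'\rangle/n .$$

Introduce auxiliary outputs $H_k=\sqrt{t_k}X_k+\tilde Z_k$ with fresh standard Gaussian noises. No encoder sees them. Let $G_k$ consist of $H_k$, $Y_{k0}$, and the outputs $Y_{kj}$ with $(k,j)\in\mathcal V$. Write $G^k=(G_1,\dots,G_k)$. By Fano's inequality and the chain rule,

$$
nR_T-o(n)\le\sum_{k=1}^mI_k+I(M_T;Y_{m+1}|G^m,M_{T^c}),\qquad I_k=I(M_T;G_k|G^{k-1},M_{T^c}). \tag{19}
$$

The components of $G_k$ are observations of $X_k$ in independent noises, with total gain $\sigma_k$. Thus $I(X_k;G_k)\le n\Phi(\alpha_k,\sigma_kE_k)$. We show that

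$$
I_k\le\eta_kI(X_k;G_k). \tag{20}
$$

If $\eta_k=1$, this is data processing. If $\eta_k=0$, then $X_k$ is a function of $(G^{k-1},M_{T^c})$, so $I_k=0$.

Suppose that $0<\eta_k<1$, so that $k\notin T$. Let $\mathcal I$ be the set of $i<k$ for which $(i,k)$ is hidden, and define

$$
A=(\sqrt{s_{ik}}X_i)_{i\in\mathcal I},\qquad Y=(Y_{ik})_{i\in\mathcal I}=A+Z,\qquad B=\big(M_k,\ (Y_{ik})_{i<k,\,(i,k)\in\mathcal V}\big).
$$

Then $X_k$ is a function of $(Y,B)$, and $B$ is a function of $(G^{k-1},M_{T^c})$.

For $i\in\mathcal I$, put $\rho_i=\sqrt{s_{ik}/(\eta_kt_i)}\le1$. With further independent standard Gaussian vectors $Z_i'$, let

$$
G=\Big(\rho_iH_i+\sqrt{1-\rho_i^2}\,Z_i'\Big)_{i\in\mathcal I}=A/\sqrt{\eta_k}+\tilde Z .
$$

Here $\tilde Z$ is standard Gaussian and independent of $(A,B,Z)$.

User $k$ has not transmitted before slot $k$. Its noise $Z$ is therefore independent of $(M_1,\dots,M_m,A,B,G^{k-1},G)$. Consequently, given $(A,B)$, the output $G_k$ is independent of $(M_1,\dots,M_m,G^{k-1},G)$. We obtain

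$$
\begin{aligned}
I_k&\overset{(a)}=I(M_T;G_k|G^{k-1},M_{T^c},G,B)\\
&\le I(M_1,\dots,M_m,G^{k-1},A;G_k|G,B)\\
&\overset{(b)}=I(A;G_k|G,B)\ \overset{(c)}\le\ \eta_kI(Y;G_k|B)\ \le\ \eta_kI(X_k;G_k).
\end{aligned}
$$

Step (a) holds because $B$ is determined by the conditioning and $G$ is formed from $G^{k-1}$ and independent noise. Step (b) is the conditional independence just noted. Step (c) is (10) with $U=G_k$, whose conditional density is Gaussian. This proves (20).

For $k\notin T'$, the input $X_k'$ is a function of $(G^m,M_{T^c})$. Subtract from $Y_{m+1}$ the linear combination of these inputs that attains the minimum in (2). The Gaussian maximum entropy bound then shows that the last term of (19) is at most $n\Phi(\alpha_{m+1},v_Q(T'))$.

The allocation does not depend on $T$, $\mathcal V$ or $t$. Pass to a subsequence of codes whose allocations converge. Upper semicontinuity gives (11) for the limiting allocation, and the same argument covers limits of achievable rates. The feed-forward case follows from $\mathcal C=\mathcal C_1$. ∎

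## Appendix C: Converse for the Tree Channel

Since the channel is feed-forward, it suffices to consider a single-pass code. All information quantities below are conditioned on $B=(M_2,\dots,M_m)$.

For a tree user $k$, let $U_k$ be the hub's observations of the leaves in the subtree rooted at $k$, and put $J_k=I(X_k;U_k)$. Let

$$
r_\ell=\frac2{nP}\sum_{k\text{ at level }\ell}J_k .
$$

The destination hears only the hub, so Fano's inequality gives $R_1\le r_0P/2+o(1)$. Each leaf has $J_k\le nPd^{1-L}/2$, so $r_L\le d$.

Consider a user $k$ at level $\ell<L$, and let $j$ range over its children. The input $X_j$ is a function of $(Y_{kj},B)$. Also, $X_k\to Y_{kj}\to X_j\to U_j$ is a Markov chain given $B$. Hence

$$
J_j=I(Y_{kj};U_j)=I(X_k;U_j)+I(Y_{kj};U_j|X_k).
$$

The $U_j$ are independent given $(X_k,B)$, so $J_k\le\sum_jI(X_k;U_j)$. Therefore

$$
0\le\sum_jI(Y_{kj};U_j|X_k)\le\sum_jJ_j-J_k. \tag{21}
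$$

In particular, $r_\ell\le r_{\ell+1}$.

Fix $\delta>0$ and let $G=\sqrt{(1+\delta)d^{-\ell}}\,X_k+\tilde Z$ with fresh noise $\tilde Z$. Given $(Y_{kj},B)$, the vector $U_j$ has a positive density, because its law is a Gaussian mixture. So (9) applies to each child with $A=d^{-\ell/2}X_k$ and $\eta=1/(1+\delta)$. Using conditional independence once more, and then (21), we get

$$
J_k\le I(X_k;G)+\sum_jI(X_k;U_j|G)\le\frac{(1+\delta)nP}{2d^{\ell}}+\frac1\delta\Big(\sum_jJ_j-J_k\Big).
$$

Summing over the $d^\ell$ users at level $\ell$ gives
$$r_\ell\le1+\delta+\frac{r_{\ell+1}-r_\ell}\delta .$$
Summing over $\ell=0,\dots,L-1$, and using $r_0\le r_\ell$ and $r_L\le d$, gives
$$r_0\le1+\delta+\frac d{\delta L}.$$
The choice $\delta=\sqrt{d/L}$ proves (14). ∎

## References

[1] F. M. J. Willems, E. C. van der Meulen, and J. P. M. Schalkwijk, "Achievable rate region for the multiple-access channel with generalized feedback," in *Proc. Allerton Conf.*, 1983.

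[2] A. Sendonaris, E. Erkip, and B. Aazhang, "User cooperation diversity, Part I," *IEEE Trans. Commun.*, vol. 51, no. 11, 2003.

[3] A. Abu Al Haija and M. Vu, "Achievable rates and outer bound for the half-duplex MAC with generalized feedback," arXiv:1108.0024, 2011.

[4] D. Tuninetti, "The capacity of the Gaussian cooperative two-user multiple access channel to within a constant gap," arXiv:1209.4238, 2012.

[5] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[6] S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, 2011.

[7] U. Niesen and S. N. Diggavi, "The approximate capacity of the Gaussian $N$-relay diamond network," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, 2013.

[8] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

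[9] T. A. Courtade and A. Özgür, "Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cut-set bound plausible?" in *Proc. IEEE ISIT*, 2015.

[10] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," *IEEE Trans. Inf. Theory*, vol. 66, no. 9, 2020.

[11] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, vol. 68, no. 8, 2022.

[12] X. Wu, A. Özgür, M. Peleg, and S. Shamai, "New upper bounds on the capacity of primitive diamond relay channels," in *Proc. IEEE ITW*, 2019.

[13] D. Gündüz, Y. Liu, and Y. Liu, "An improved upper bound on the capacity of the primitive diamond relay channel," arXiv:2610.12034, 2026.

[14] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

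[15] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

[16] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2019.

[17] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," in *Proc. IEEE ISIT*, 2021.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[19] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, 1992.

[20] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[21] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.
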